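# Quasi-equilibrium problems in Banach spaces under a one-point dual condition: strong convergence and a sharp Hölder threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate solutions of quasi-equilibrium problems with a continuous bifunction, convex in its second argument, in uniformly convex and smooth Banach spaces. The constraint mapping need not be quasi $\phi$-nonexpansive, and its values need not have a common point. We assume instead that one point satisfies a separation inequality and a Minty inequality whose error is of order $\gamma\in(0,1]$ in the feasibility residual. A proximal cutting method then converges strongly to a solution in two cases: the constraint mapping is lower semicontinuous and closed on the diagonal and $\gamma=1$, or it is $\alpha$-Hölder and $\alpha+\gamma>1$. In every infinite-dimensional space of this class, solutions may fail to exist when $\alpha+\gamma\le1$. For bounded Hölder problems in spaces of power type, we also obtain a polynomial bound, independent of the dimension, on the number of subproblems.

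## 1. INTRODUCTION

Consider a nonempty closed convex subset $C$ of a real Banach space $E$, a bifunction $f:E\times E\to\mathbb R$, and a mapping $K:C\to2^C$ with nonempty closed convex values. A solution of the quasi-equilibrium problem $\mathrm{QEP}(f,K)$ is a point $\bar x\in K(\bar x)$ with
$$f(\bar x,y)\ge0,\qquad\forall y\in K(\bar x).$$
We write $S(f,K)$ for the solution set and $\mathrm{Fix}(K)=\{x\in C:x\in K(x)\}$.

Mohammadi and Eskandani [13, Theorem 1] studied a proximal point method for this problem in uniformly convex and uniformly smooth spaces. They assume that $f$ is undermonotone and has a weak continuity property. They also assume that $K$ is quasi $\phi$-nonexpansive, demiclosed and weakly lower semicontinuous, and that
$$S^*=\Big\{x\in\bigcap_{z\in C}K(z):\ f(y,x)\le0,\ \ \forall y\in\bigcup_{z\in C}K(z)\Big\}\ne\emptyset.$$
They prove that all weak cluster points are solutions. Weak convergence follows if the solution is unique or if the duality mapping satisfies an additional condition.

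Sets of the type $S^*$ are also used in [2], [16] and [17]. Quasi-nonexpansive constraint mappings were considered by Van, Strodiot, Nguyen and Vuong [20]. The closest later results are those of Djafari Rouhani and Mohebbi [5], [6]. They obtain strong convergence in Banach spaces without monotonicity or weak continuity of $f$, for quasi $\phi$-nonexpansive $K$, when a dual solution exists or the iterates are bounded. Other approaches require strong monotonicity together with a small Lipschitz constant for $K$ (see [2], [15]), or calmness of solution mappings (see [10]).

Our aim is to remove quasi $\phi$-nonexpansiveness and to weaken the dual assumption at the same time. Let $J$ be the duality mapping, let $w(u)$ be the point of $K(u)$ nearest to $u$, and put $\rho(u)=\|u-w(u)\|$. Our basic hypothesis is that there are one point $x^*\in C$ and one constant $c$ such that
$$\rho(u)^2\le c\,\langle u-x^*,J(u-w(u))\rangle,\qquad f(w(u),x^*)\le c\,\rho(u)^\gamma,\qquad\forall u\in C.\tag{1.1}$$
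Every point of $S^*$ satisfies (1.1). However, (1.1) allows $\mathrm{Fix}(K)$ to be nonconvex and $\bigcap_zK(z)$ to be empty, and it imposes the exact Minty inequality only at feasible points.

For $E$ uniformly convex and smooth, and $f$ continuous, convex in its second argument and zero on the diagonal, we prove the following under (1.1).

- A new algorithm converges strongly to a solution if $K$ is lower semicontinuous and closed on the diagonal and $\gamma=1$. This case covers every problem treated in [13, Theorem 1].
- The algorithm also converges strongly if $K$ is $\alpha$-Hölder, with any constant, and $\alpha+\gamma>1$. Under boundedness, Hölder continuity of $f$ and convexity of power type, it reaches residual $\varepsilon$ after polynomially many subproblems in $1/\varepsilon$.
- Neither range of exponents can be enlarged in any infinite-dimensional $E$, even for linear $f$.

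A change of algorithm is necessary, since the method of [13] can fail under (1.1) already on the real line (Remark 1).

Several ingredients are classical. The first inequality in (1.1) is Takahashi's demimetric inequality [18], imposed at a single point. Accumulated cuts appear in [13], [19] and [22]. Our inner loop combines Halpern's anchoring [9], Nadler's iteration for multivalued mappings [14], and Goldstein's idea of sampling near the current point [8].

Section 2 collects the definitions and assumptions. Section 3 presents the algorithm and proves strong convergence. Section 4 gives the rate, and Section 5 shows that the exponents are sharp.

## 2. PRELIMINARIES

From now on, $E$ is uniformly convex and smooth. The duality mapping $J:E\to E^*$ is then single-valued, injective, monotone and norm-to-weak continuous. Following Alber [1], let
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge(\|x\|-\|y\|)^2 .$$
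A direct computation gives
$$\phi(x,z)=\phi(x,y)+\phi(y,z)+2\langle x-y,Jy-Jz\rangle.\tag{2.1}$$

**Proposition 1** ([11]). *For all $R,\varepsilon>0$ there is $\delta>0$ such that $\|x\|\le R$ and $\phi(x,y)\le\delta$ imply $\|x-y\|\le\varepsilon$.*

The next statement is the usual three-point inequality (compare [4]).

**Proposition 2.** *Let $h$ be proper, convex and lower semicontinuous on $E$, and let $a>0$. Then $\Theta=a\|\cdot\|^2+h$ has a unique minimizer $z$, and $\Theta(y)\ge\Theta(z)+a\,\phi(y,z)$ for all $y\in E$.*

*Proof.* The function $\Theta$ is coercive and strictly convex, and $E$ is reflexive, so $z$ exists and is unique. The inequality is a restatement of $-2aJz\in\partial h(z)$. $\square$

For a nonempty closed convex set $D$, let $\mathrm{proj}_Dx$ be the nearest point to $x$ in $D$, and let $P_Dx$ be the minimizer of $\phi(\cdot,x)$ on $D$. For $y\in D$,
$$\langle y-\mathrm{proj}_Dx,\,J(x-\mathrm{proj}_Dx)\rangle\le0,\qquad\langle y-P_Dx,\,Jx-JP_Dx\rangle\le0.\tag{2.2}$$
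Put $Tu=P_{K(u)}u$. As in [13], $K$ is *quasi $\phi$-nonexpansive* if $\mathrm{Fix}(K)\neq\emptyset$ and $\phi(p,Tu)\le\phi(p,u)$ for all $p\in\mathrm{Fix}(K)$ and $u\in C$. In that case $\mathrm{Fix}(K)$ is convex.

**Definition 1.** The mapping $K$ is called

i) *lower semicontinuous* if $u_k\to u$ and $y\in K(u)$ imply $d(y,K(u_k))\to0$;

ii) *closed on the diagonal* if $u_k\to u$ and $d(u_k,K(u_k))\to0$ imply $u\in K(u)$;

iii) *$\alpha$-Hölder*, where $0<\alpha\le1$, if for each bounded $B\subset C$ there is $L$ with
$$d(y,K(v))\le L\|u-v\|^\alpha,\qquad\forall u,v\in B,\ \ y\in K(u)\cap B.$$

Property iii) implies i) and ii). Weak lower semicontinuity and demiclosedness, as used in [13], are i) and ii) with $u_k\rightharpoonup u$ in place of $u_k\to u$, so they are stronger.

To treat nearest points and generalized projections together, we use the following notion.

**Definition 2.** A *separation rule* for $K$ consists of mappings $\nu:C\to E^*$, $\rho:C\to[0,\infty)$ and $w:C\to C$ such that

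R1: $\|\nu(u)\|\le1$ and $\langle y-u,\nu(u)\rangle\le0$ for all $u\in C$ and $y\in K(u)$.

R2: $\|w(u)-u\|\le\rho(u)$ for all $u\in C$.

R3: If $u_k\to u$ and $\rho(u_k)\to0$, then $u\in K(u)$.

Given such a rule and $\gamma\in(0,1]$, let $S_\gamma$ be the set of all $x^*\in C$ for which there is $c\ge1$ with
$$\rho(u)\le c\,\langle u-x^*,\nu(u)\rangle,\qquad f(w(u),x^*)\le c\,\rho(u)^\gamma,\qquad\forall u\in C.\tag{2.3}$$

The main example is the *metric rule*
$$w(u)=\mathrm{proj}_{K(u)}u,\qquad\rho(u)=\|u-w(u)\|,\qquad\nu(u)=J(u-w(u))/\rho(u),$$
with $\nu(u)=0$ when $\rho(u)=0$. By (2.2),
$$\langle u-y,\nu(u)\rangle\ge\rho(u),\qquad\forall y\in K(u).\tag{2.4}$$
Hence this is a separation rule whenever $K$ is closed on the diagonal. For this rule, (2.3) is (1.1), and (2.4) shows that $S^*\subset S_\gamma$.

We fix a separation rule and impose three conditions on the bifunction.

B1: $f(x,x)=0$ for every $x\in E$.

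B2: $f$ is continuous on $E\times E$.

B3: $f(x,\cdot)$ is convex for every $x\in E$.

The exponent $\gamma$ and an integer $m\ge0$ are parameters of the algorithm. They are linked to $K$ by one of the following conditions.

K1: $K$ is lower semicontinuous, $\gamma=1$ and $m=0$.

K2: $K$ is $\alpha$-Hölder and $\gamma\sigma>1$, where $\sigma=1+\alpha+\dots+\alpha^{m+1}$.

An integer $m$ with $\gamma\sigma>1$ exists exactly when $\alpha+\gamma>1$.

## 3. PROXIMAL CUTTING METHOD AND STRONG CONVERGENCE

Conditions B1–B3 are assumed throughout this section. We first describe the inner loop.

**Sweep with center $x\in C$, radius $t\in(0,\frac12]$ and length $N$.** For $s\in C$ define
$$Q(s)=\mathrm{proj}_{K((1-t)x+ts)}\,s .$$
Put $u_0=r_0=s_0=x$. For $i=0,\dots,N-1$, write $w_i=w(u_i)$, $\rho_i=\rho(u_i)$ and $\nu_i=\nu(u_i)$. Choose a subgradient $g_i$ of $f(w_i,\cdot)$ at $w_i$, and set
$$s_{i+1}=\operatorname*{argmin}_{s\in K(u_i)}\big\{2\langle s-x,g_i\rangle+\phi(s,x)+i\,\phi(s,s_i)\big\},\tag{3.1}$$
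$$r_{i+1}=Q^m(s_{i+1}),\qquad u_{i+1}=(1-t)x+t\,r_{i+1}.\tag{3.2}$$
Denote the minimum value in (3.1) by $b_i$. We say that $(y,c)\in C\times[1,\infty)$ *passes the sweep* if, for every $i<N$,
$$\frac{\rho_i}{c}\le\langle u_i-y,\nu_i\rangle,\qquad\langle y-w_i,g_i\rangle\le c\,(\rho_i^\gamma+t^2).\tag{3.3}$$

The sweep is well defined by B2, B3 and Proposition 2. By B1,
$$\langle y-w_i,g_i\rangle\le f(w_i,y),\qquad\forall y\in E.\tag{3.4}$$

**Algorithm 1.**

1. **Initialization:** Choose $x_0\in C$, numbers $t_j\in(0,\frac12]$ with $t_j\to0$, and positive integers $N_j\to\infty$. Put $\Omega_0=C\times[1,\infty)$, $V_0=0$ and $j=1$.

2. **Iterative step:** Given $x_k$, perform a sweep with center $x_k$, radius $t_j$ and length $N_j$. Let $\Omega_{k+1}$ be the set of pairs in $\Omega_k$ that pass it. If $\Omega_{k+1}=\emptyset$, stop. Otherwise, define
$$(x_{k+1},c_{k+1})=\operatorname*{argmin}_{(y,c)\in\Omega_{k+1}}\{\phi(y,x_0)+c\},\tag{3.5}$$
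and let $V_{k+1}$ be the minimum value. If $\|x_{k+1}-x_k\|\le t_j^{2/\gamma}$, we say that iteration $k$ *closes stage $j$*, and we increase $j$ by one.

All subproblems are convex minimization problems. The constant $c$ of (2.3) is a variable in (3.5), so it need not be known.

**Lemma 1.** *If $\Omega_{k+1}\neq\emptyset$, then (3.5) has a unique solution. The iterates satisfy*
$$\phi(x_l,x_k)\le V_l-V_k,\qquad l>k\ge0.\tag{3.6}$$
*If $(x^*,c)$ satisfies (2.3), then it passes every sweep. In that case the algorithm does not stop, and $V_k\le\phi(x^*,x_0)+c$ for all $k$.*

*Proof.* The inequalities (3.3) define a closed convex set of pairs $(y,c)$, and they remain true when $c$ is increased. Hence a nonempty $\Omega_k$ is the epigraph of a proper, convex, lower semicontinuous function $\psi_k$.

Apply Proposition 2 to $\phi(\cdot,x_0)+\psi_k$ for $k\ge1$. It gives existence, uniqueness and
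$$\phi(y,x_0)+c\ge V_k+\phi(y,x_k),\qquad\forall(y,c)\in\Omega_k.$$
This inequality is trivial for $k=0$. Taking $(y,c)=(x_l,c_l)\in\Omega_l\subset\Omega_k$ gives (3.6). The last assertions follow from (2.3) and (3.4). $\square$

The next three lemmas concern a single sweep.

**Lemma 2.** *Let $n\le N$ and $y_i\in K(u_i)$ for $i<n$. Then*
$$\sum_{i=0}^{n-1}b_i\le\sum_{i=0}^{n-1}\big[2\langle y_i-x,g_i\rangle+\phi(y_i,x)\big]+\sum_{i=1}^{n-1}i\,\big[\phi(y_i,s_i)-\phi(y_{i-1},s_i)\big].$$

*Proof.* Proposition 2 with $a=i+1$ yields
$$b_i+(i+1)\phi(y_i,s_{i+1})\le2\langle y_i-x,g_i\rangle+\phi(y_i,x)+i\,\phi(y_i,s_i).$$
Sum over $i$ and discard the nonnegative term $n\,\phi(y_{n-1},s_n)$. $\square$

**Lemma 3.** *Suppose that $(z,c)$ passes the sweep and $\|z-x\|\le t^{2/\gamma}$. Put $d_i=d(r_i,K(u_i))$. Then $\rho(x)\le c\,t^{2/\gamma}$, and for $i<N$,*
$$\rho_i\le c\,(2t\,d_i+t^{2/\gamma}),\tag{3.7}$$
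$$-\langle r_i-x,g_i\rangle\le(\|g_i\|+c)\Big(t+\frac{\rho_i+\rho_i^\gamma}{t}\Big).\tag{3.8}$$

*Proof.* The bound on $\rho(x)$ follows from (3.3) with $i=0$.

By R1, $\langle r_i-u_i,\nu_i\rangle\le\|r_i-y\|$ for every $y\in K(u_i)$, so $\langle r_i-u_i,\nu_i\rangle\le d_i$. Since $u_i-x=\frac{t}{1-t}(r_i-u_i)$ and $t\le\frac12$, we get
$$\frac{\rho_i}{c}\le\langle u_i-x,\nu_i\rangle+\|x-z\|\le2t\,d_i+t^{2/\gamma}.$$
This is (3.7). Next, R2, (3.3) and $t^{2/\gamma}\le t^2$ give
$$t\langle r_i-x,g_i\rangle=\langle u_i-w_i,g_i\rangle+\langle w_i-z,g_i\rangle+\langle z-x,g_i\rangle\ge-\|g_i\|\rho_i-c(\rho_i^\gamma+t^2)-\|g_i\|t^2,$$
and (3.8) follows. $\square$

**Lemma 4.** *Assume K2 and the hypotheses of Lemma 3, and let $1\le i<N$. Suppose that $\|g_i\|\le G$, and that $x$, $r_{i-1}$ and $s_i,Q(s_i),\dots,Q^m(s_i)$ belong to a bounded convex set $B\subset C$ with Hölder constant $L$. Then*
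$$-\langle s_i-x,g_i\rangle\le M\,t^{\kappa},\qquad\kappa=\min\{\alpha,\gamma\sigma-1\}>0,$$
*where $M$ depends only on $\alpha,\gamma,m,c,G,L$ and $\operatorname{diam}B$.*

*Proof.* For $0\le l\le m$, put
$$q_l=Q^l(s_i),\qquad v_l=(1-t)x+tq_l,\qquad e_l=d(q_l,K(v_l)).$$
We have $q_0\in K(u_{i-1})$ and $\|v_0-u_{i-1}\|=t\|s_i-r_{i-1}\|$. Hence $e_0\le L(t\operatorname{diam}B)^\alpha$.

For $l<m$, we have $q_{l+1}\in K(v_l)$, $\|q_{l+1}-q_l\|=e_l$ and $\|v_{l+1}-v_l\|=te_l$. Hence $e_{l+1}\le L(te_l)^\alpha$. By induction,
$$e_l=O\big(t^{\alpha+\dots+\alpha^{l+1}}\big).$$
Since $r_i=q_m$ and $u_i=v_m$, it follows that $\|r_i-s_i\|=O(t^\alpha)$ and $t\,d_i=t\,e_m=O(t^\sigma)$.

Now (3.7) gives $\rho_i+\rho_i^\gamma=O(t^{\gamma\sigma}+t^2)$, and (3.8) gives $-\langle r_i-x,g_i\rangle=O(t+t^{\gamma\sigma-1})$. Replacing $r_i$ by $s_i$ adds at most $G\|r_i-s_i\|=O(t^\alpha)$. $\square$

The following proposition is the main step.

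**Proposition 3.** *Assume K1 or K2. Consider a sequence of sweeps with centers $x^j\to\bar x$, radii $t_j\to0$ and lengths $N_j\to\infty$. Suppose that, for a fixed $c\ge1$, there are points $z^j$ such that $(z^j,c)$ passes the $j$-th sweep and $\|z^j-x^j\|\le t_j^{2/\gamma}$. Then $\bar x\in S(f,K)$.*

*Proof.* We omit the index $j$. All limits are taken as $j\to\infty$, with the inner index $i$ fixed. Note that $K$ is lower semicontinuous in both cases.

By Lemma 3, $\rho(x)\to0$. Hence $\bar x\in K(\bar x)$ by R3.

By B1 and B2, there is $\delta>0$ such that $f(w,y)\le1$ whenever $w$ and $y$ are within $2\delta$ of $\bar x$. Thus (3.4) gives $\|g_i\|\le G:=1/\delta$ whenever $\|w_i-\bar x\|\le\delta$.

The centers are bounded, so there are $\Gamma,R>0$, independent of $j$, such that
$$H(s):=\phi(s,x)-2G\|s-x\|$$
satisfies $H\ge-\Gamma$ on $E$, and $H(s)\le0$ implies $\|s\|\le R$. If $\|g_i\|\le G$, then
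$$b_i\ge H(s_{i+1})+i\,\phi(s_{i+1},s_i)\ge-\Gamma.\tag{3.9}$$

*Step 1. For each $i$, the points $s_i,Q(s_i),\dots,Q^m(s_i)$ and $r_i$ stay bounded, and $u_i\to\bar x$, $w_i\to\bar x$.*

First, let $s$ stay bounded and put $v=(1-t)x+ts$. Then $v\to\bar x$, and
$$d(s,K(v))\le\|s-\bar x\|+d(\bar x,K(v))$$
stays bounded by lower semicontinuity. Hence $Q(s)$ stays bounded.

Together with R2, this proves the claim for $i=0$. Assume it for $i$, so that $\|g_i\|\le G$ eventually. There are points of $K(u_i)$ that converge to $\bar x$. Inserting them in (3.1) shows that $b_i$ is bounded above.

By (3.9) and the coercivity of $H$, the point $s_{i+1}$ stays bounded. So do its images under $Q,\dots,Q^m$, and so does $d_{i+1}$. Therefore $u_{i+1}\to\bar x$. Finally, (3.7) gives $\rho_{i+1}\to0$, and R2 gives $w_{i+1}\to\bar x$.

*Step 2. With $\Lambda=G+4c(G+c)$, for each $i\ge1$,*
$$-\langle s_{i+1}-x,g_i\rangle\le\Lambda\|s_{i+1}-s_i\|+o(1).\tag{3.10}$$

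Under K1, we have $r_i=s_i$. Also $d_i\le\|s_{i+1}-s_i\|$, because $s_{i+1}\in K(u_i)$. Hence (3.7) and (3.8), with $\gamma=1$, give
$$-\langle s_i-x,g_i\rangle\le(G+c)\big(4c\|s_{i+1}-s_i\|+(1+2c)t\big).$$
Under K2, Step 1 and Lemma 4 give $-\langle s_i-x,g_i\rangle\le o(1)$. In both cases, (3.10) follows from $\|g_i\|\le G$.

*Step 3. For every $\varepsilon>0$ there is $I$ such that $\liminf_jb_i\ge-\varepsilon$ for each $i\ge I$.*

By Proposition 1, choose $I\ge1$ so that $\|s\|\le R$ and $\phi(s,s')\le\Gamma/I$ imply $\|s-s'\|\le\varepsilon/(4\Lambda)$. Fix $i\ge I$, and suppose that $b_i\le-\varepsilon$ for infinitely many $j$.

For all large such $j$, (3.9) gives $\|s_{i+1}\|\le R$ and $\phi(s_{i+1},s_i)\le\Gamma/I$. Thus $\Lambda\|s_{i+1}-s_i\|\le\varepsilon/4$. On the other hand, $2\langle s_{i+1}-x,g_i\rangle\le b_i\le-\varepsilon$. Then (3.10) yields $\varepsilon/2\le\varepsilon/4+o(1)$, a contradiction.

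*Step 4. The point $\bar x$ is a solution.*

Suppose that $f(\bar x,y)<0$ for some $y\in K(\bar x)$. For $\tau\in(0,1]$, the point $y_\tau=\bar x+\tau(y-\bar x)$ lies in $K(\bar x)$ and satisfies $f(\bar x,y_\tau)\le\tau f(\bar x,y)$. By smoothness, $\phi(y_\tau,\bar x)=o(\tau)$. After replacing $y$ by a suitable $y_\tau$, we may assume that
$$2f(\bar x,y)+\phi(y,\bar x)=-2\varepsilon<0 .$$

For each $i$, choose $y_i\in K(u_i)$ with $y_i\to y$. By (3.4), Step 1 and B2,
$$\langle y_i-x,g_i\rangle\le f(w_i,y_i)+G\|w_i-x\|\to f(\bar x,y).$$
Moreover, $\phi(y_i,x)\to\phi(y,\bar x)$. Since $s_i$ stays bounded, we also have $\phi(y_i,s_i)-\phi(y_{i-1},s_i)\to0$.

For each fixed $n$, Lemma 2 therefore gives
$$\limsup_j\sum_{i<n}b_i\le-2\varepsilon n.$$
By (3.9) and Step 3,
$$\liminf_j\sum_{i<n}b_i\ge-\Gamma I-\varepsilon n.$$
These inequalities are incompatible when $n>\Gamma I/\varepsilon$. $\square$

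**Theorem 1.** *Let $E$ be uniformly convex and smooth, let $f$ satisfy B1–B3, and fix a separation rule for $K$. Assume K1 or K2. Then*

*i) $S_\gamma\subset S(f,K)$;*

*ii) if Algorithm 1 does not stop and $\sup_kV_k<\infty$, then $\{x_k\}$ converges strongly to an element of $S(f,K)$;*

*iii) if $S_\gamma\ne\emptyset$, then the hypotheses of ii) hold, so $\{x_k\}$ converges strongly to an element of $S(f,K)$.*

*Proof.* i) Let $x^*\in S_\gamma$. By Lemma 1, Proposition 3 applies with $x^j=z^j=x^*$.

ii) Put $V=\sup_kV_k$. Since $\phi(x_k,x_0)\le V$, the sequence $\{x_k\}$ is bounded. By (3.6), $\{V_k\}$ is nondecreasing and $\phi(x_l,x_k)\le V-V_k\to0$ for $l>k$. Proposition 1 shows that $\{x_k\}$ is a Cauchy sequence. Let $\bar x$ be its limit.

Since $\|x_{k+1}-x_k\|\to0$, every stage $j$ is closed by some iteration $k_j$. We have $c_{k_j+1}\le V$, so $(x_{k_j+1},V)$ passes the sweep of that iteration. Proposition 3, with $x^j=x_{k_j}$ and $z^j=x_{k_j+1}$, gives $\bar x\in S(f,K)$.

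iii) This follows from Lemma 1. $\square$

**Corollary 1.** *Assume B1–B3, and let $K$ be lower semicontinuous and closed on the diagonal. Suppose that either*

*i) $S^*\neq\emptyset$, or*

*ii) some $x^*\in C$ satisfies $\phi(x^*,Tu)\le\phi(x^*,u)$ and $f(u,x^*)\le0$ for all $u\in C$.*

*Then, for a suitable separation rule, Algorithm 1 with $\gamma=1$ and $m=0$ converges strongly to a solution.*

*Proof.* In case i), take the metric rule. In case ii), take $w(u)=u$ and
$$\nu(u)=\frac{Ju-JTu}{\|Ju-JTu\|},\qquad\rho(u)=\frac{\phi(u,Tu)}{2\|Ju-JTu\|},$$
with both equal to zero if $Tu=u$.

Condition R1 follows from (2.2) and the monotonicity of $J$, and R2 is trivial. Suppose that $u_k\to u$ and $\rho(u_k)\to0$. Then $\{Tu_k\}$ is bounded, so $\phi(u_k,Tu_k)\to0$. Proposition 1 gives $d(u_k,K(u_k))\to0$, which proves R3.

By (2.1), the inequality $\phi(x^*,Tu)\le\phi(x^*,u)$ is equivalent to $\rho(u)\le\langle u-x^*,\nu(u)\rangle$. Thus $x^*\in S_1$. In both cases, Theorem 1 applies. $\square$

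Case i) covers all problems of [13, Theorem 1]. It uses neither quasi $\phi$-nonexpansiveness, undermonotonicity, weak continuity, uniform smoothness nor the extra condition on $J$. Case ii) covers quasi $\phi$-nonexpansive mappings with a fixed point that satisfies the Minty inequality on all of $C$.

On bounded sets, the exponent $\gamma$ need not be known.

**Corollary 2.** *Assume B1–B3. Let $C$ be bounded, let $K$ be $\alpha$-Hölder, and let $S_\gamma\ne\emptyset$ for some $\gamma\in(1-\alpha,1]$. For $n=1,2,\dots$, run Algorithm 1 from $x_0$ with exponent $\gamma_n=1-\alpha+\alpha/n$ and an integer $m_n$ satisfying K2. Abandon run $n$ if it stops or if $V_k>n$. Then some run is never abandoned, and it converges strongly to a solution.*

*Proof.* Let $(x^*,c)$ satisfy (2.3). Then $\rho\le c\operatorname{diam}C$ on $C$. Hence, whenever $\gamma_n\le\gamma$, we have $x^*\in S_{\gamma_n}$ with the constant $c\max\{1,c\operatorname{diam}C\}$, which does not depend on $n$. By Lemma 1, run $n$ is not abandoned if $n$ is large. Theorem 1 ii) applies to the first run that is not abandoned. $\square$

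For example, let $E$ be Euclidean, $C$ compact and $K$ Lipschitz, and let $f$ and the graph of $K$ be semialgebraic. Suppose that $x^*$ satisfies the first inequality in (1.1), and that $f(y,x^*)\le0$ *only for $y\in\mathrm{Fix}(K)$*. On the compact graph of $K$, the function $\max\{f(y,x^*),0\}$ vanishes wherever $\|u-y\|$ does. The Łojasiewicz inequality [3, Corollary 2.6.7] then bounds it by $c\|u-y\|^\gamma$ for some $\gamma\in(0,1]$. Thus Corollary 2 applies with $\alpha=1$.

**Example 1.** Let $C=E$, $\|e\|=1$ and $D=\{y:\|y-e\|\le1\}$. Take a Lipschitz function $a:E\to[2,3]$ with $a(\frac45e)=3$ and $a(e)=2$. Let $A:E\to E^*$ be any continuous mapping with $\langle x,Ax\rangle\ge0$. Define
$$K(x)=(1-a(x))x+D,\qquad f(x,y)=\langle y-x,Je+Ax\rangle .$$
Then $K$ is $1$-Hölder, and $\bigcap_xK(x)=\emptyset$. The set $\mathrm{Fix}(K)$ contains $0$ and $e$ but not $\frac45e$, so $K$ is not quasi $\phi$-nonexpansive.

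Use the metric rule, and put $v=a(u)u$. Then $u-w(u)=v-\mathrm{proj}_Dv$. Since $0\in D$, (2.2) gives
$$\rho(u)\le\langle v,\nu(u)\rangle\le3\langle u,\nu(u)\rangle.$$
Since $Je$ is nonnegative on $D$, we have $\langle v,Je\rangle\ge-\rho(u)$. Hence
$$f(w(u),0)\le-\langle w(u),Je\rangle\le\tfrac32\rho(u).$$
Therefore $0\in S_1$, and Theorem 1 applies.

**Remark 1.** Take $E=C=\mathbb R$, $K(x)=[-x,2-x]$ and $f(x,y)=y-x$. The computation of Example 1, with $a\equiv2$, shows that $0\in S_1$. The algorithm of [13], with $x_0=\frac12$ and $\lambda_0=1$, produces $z_0=-\frac12$ and the cut $H_0=(-\infty,-\frac12]$. All its later iterates lie in $H_0$, whereas $\mathrm{Fix}(K)=[0,1]$. Thus that algorithm does not approach a solution.

## 4. RATE OF CONVERGENCE

We measure optimality by a regularized gap function of Fukushima's type [7]:
$$\Delta(x)=\sup_{y\in K(x)}\{-2f(x,y)-\phi(y,x)\}.$$
By the first paragraph of Step 4 above, a point $x\in K(x)$ is a solution if and only if $\Delta(x)\le0$. For the metric rule, the feasibility residual is $\rho(x)=d(x,K(x))$.

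Suppose that $C$ is bounded. We use the following conditions, with constants $\mu,G,L'>0$, $q\ge2$ and $\beta\in(0,1]$.

Q1: $\phi(x,y)\ge\mu\|x-y\|^q$ for all $x,y\in C$.

Q2: For every $w\in C$, the subgradients of $f(w,\cdot)$ at $w$ have norm at most $G$.

Q3: $f(w,y)\le f(x,y)+L'\|w-x\|^\beta$ for all $w,x,y\in C$.

Condition Q1 holds in Hilbert spaces with $q=2$, and in $L^p$, $1<p<\infty$, with $q=\max\{2,p\}$ (see [21]).

**Theorem 2.** *Let $C$ be bounded. Assume B1–B3, K2, Q1–Q3 and $S_\gamma\neq\emptyset$. Run Algorithm 1 with $t_j=2^{-j}$ and $N_j=\lceil t_j^{-\alpha/2}\rceil$, and put*
$$\theta=\min\Big\{\gamma\sigma-1,\ \beta,\ \frac{\alpha}{2q}\Big\}.$$
*For every $\varepsilon\in(0,1]$, an iterate with $\rho(x_k)\le\varepsilon$ and $\Delta(x_k)\le\varepsilon$ is reached within $O(\varepsilon^{-2q/(\gamma\theta)})$ iterations, each with $O(\varepsilon^{-\alpha/(2\theta)})$ sweep steps. The implied constants depend only on $m$, $\sup_{x\in C}\|x\|$ and the constants in (2.3), K2 and Q1–Q3.*

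*Proof.* By Lemma 1, $V=\sup_kV_k=O(1)$. Let iteration $k$ close stage $j$, and write $x=x_k$, $t=t_j$ and $N=N_j$. Lemma 3 applies with $(z,c)=(x_{k+1},V)$. It gives $\rho(x)=O(t^2)$ and $\rho_i=O(t)$. Hence $\|u_i-x\|=O(t)$ and $\|w_i-x\|=O(t)$, uniformly in $i$.

Fix $y\in K(x)$, and choose $y_i\in K(u_i)$ with $\|y_i-y\|=O(t^\alpha)$. By (3.4), Q2 and Q3,
$$\langle y_i-x,g_i\rangle\le f(x,y)+O(t^\alpha+t^\beta).$$
On $C\times C$, the function $\phi$ is Lipschitz in its first argument. So Lemma 2 yields
$$\frac1N\sum_{i<N}b_i\le2f(x,y)+\phi(y,x)+O(t^\beta+Nt^\alpha).\tag{4.1}$$

For a lower bound, note first that $b_0\ge-O(1)$. For $i\ge1$, put $\zeta=\|s_{i+1}-s_i\|$. Lemma 4 with $B=C$, together with Q1, gives
$$b_i\ge2\langle s_i-x,g_i\rangle-2G\zeta+i\mu\zeta^q\ge-O(t^\kappa)-O\big(i^{-1/(q-1)}\big).$$
Since $i^{-1/(q-1)}\le i^{-1/q}$, the left side of (4.1) is at least $-O(t^\kappa+N^{-1/q})$. These estimates are uniform in $y$, so $\Delta(x)\le O(t^\theta)$.

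It remains to count iterations. By (3.6) and Q1, an iteration in stages $1,\dots,j$ that does not close its stage increases $V_k$ by at least $\mu t_j^{2q/\gamma}$. These stages therefore contain at most
$$j+V\mu^{-1}t_j^{-2q/\gamma}$$
iterations. Choosing $j$ so that $t_j$ is a sufficiently small multiple of $\varepsilon^{1/\theta}$, up to a factor of two, completes the proof. $\square$

Theorem 2 counts subproblems rather than arithmetic operations. We do not claim that its exponents are optimal.

## 5. SHARPNESS OF THE EXPONENTS

We need the following result.

**Proposition 4** (Lin and Sternfeld [12]). *Every convex subset $D$ of a normed space that is not totally bounded admits a Lipschitz mapping $\Psi:D\to D$ with $\inf_{v\in D}\|v-\Psi(v)\|>0$.*

**Theorem 3.** *Let $E$ be uniformly convex, smooth and infinite-dimensional, and let $0<\alpha<1$. There are a bounded closed convex set $C$, a functional $e^*\in E^*$, and an $\alpha$-Hölder, demiclosed, quasi $\phi$-nonexpansive mapping $K:C\to2^C$ with the following property. For $f(x,y)=\langle x-y,e^*\rangle$ and the metric rule,*
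$$S_\gamma\neq\emptyset\quad\text{for every }\gamma\in(0,1-\alpha],\qquad\text{but}\qquad S(f,K)=\emptyset .$$

*Proof.* Fix a unit vector $e$, and put $e^*=Je$ and $X=\ker e^*$. Let $B_X$ be the closed unit ball of $X$, and let $\pi:X\to B_X$ be the radial retraction, which is Lipschitz.

By Proposition 4, there is an $\ell$-Lipschitz mapping $\Psi_0:B_X\to B_X$ with $\|v-\Psi_0(v)\|\ge2\eta>0$ on $B_X$. Put $\Psi=\Psi_0\circ\pi$. If $\|v\|>1$, then $\|v-\Psi(v)\|$ is at least $\|v\|-1$ and at least $2\eta-(\|v\|-1)$. Consequently,
$$\|v-\Psi(v)\|\ge\eta,\qquad\forall v\in X.\tag{5.1}$$

Let $p=1/(1-\alpha)$, so that $p-1=\alpha p\ge\alpha$. Define
$$C=\{\xi e+v:\ 0\le\xi\le1,\ v\in B_X\},\qquad h(\xi e+v)=\xi^{p-1}\Psi(v/\xi^p),$$
with $h=0$ when $\xi=0$. Finally, set
$$K(x)=\{\tau(e+h(x)):\ 0\le\tau\le1\}\subset C.$$

*The mapping $K$ is $\alpha$-Hölder.* It suffices to prove this for $h$, separately in $v$ and in $\xi$, with uniform constants.

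The mapping $\Psi$ is bounded and Lipschitz, hence $\alpha$-Hölder. Since $p-1=\alpha p$, the function $h$ is $\alpha$-Hölder in $v$ with the same constant.

Now let $0<\xi\le\xi'\le1$. For $z\in X$ and $0<\lambda\le1$, we have $\|\pi(z)-\pi(\lambda z)\|\le1-\lambda$. Therefore
$$\|h(\xi'e+v)-h(\xi e+v)\|\le\big(\xi'^{\,p-1}-\xi^{p-1}\big)+\ell\,\xi^{p-1}\big(1-(\xi/\xi')^p\big).$$
The first term is at most $p(\xi'-\xi)^\alpha$. The second is at most
$$\ell p\,\xi'^{\,p-1}\Big(\frac{\xi'-\xi}{\xi'}\Big)^{\alpha}\le\ell p\,(\xi'-\xi)^\alpha .$$
The case $\xi=0$ follows from $\|h(\xi'e+v)\|\le\xi'^{\,\alpha}$.

*An estimate for the residual.* Let $u=\xi e+v\in C$, $w(u)=\tau(e+h(u))$ and $\rho=\rho(u)$. Applying $e^*$ to $u-w(u)$ gives $|\xi-\tau|\le\rho$. Since
$$v-\xi h(u)=u-w(u)-(\xi-\tau)(e+h(u)),$$
we obtain from (5.1) that
$$\eta\,\xi^p\le\|v-\xi h(u)\|\le3\rho.\tag{5.2}$$
Thus $\rho(u_k)\to0$ forces $u_k\to0$. It follows that $\mathrm{Fix}(K)=\{0\}$ and that $K$ is demiclosed. Because $0\in K(u)$ for every $u$, (2.1) and (2.2) show that $K$ is quasi $\phi$-nonexpansive.

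*Conclusion.* By (2.4), the point $0$ satisfies the first inequality in (2.3). By (5.2),
$$f(w(u),0)=\tau\le\xi+\rho\le(3\rho/\eta)^{1-\alpha}+\rho .$$
Since $\rho$ is bounded on $C$, we get $0\in S_\gamma$ for all $\gamma\le1-\alpha$.

However, $e\in K(0)$ and $f(0,e)=-1$. So the only fixed point of $K$ is not a solution. $\square$

Theorem 3 shows that the condition $\alpha+\gamma>1$ cannot be relaxed in any infinite-dimensional space of our class, even if only the existence of a solution is required. Taking $\alpha=1-\gamma$ shows that $\gamma=1$ in K1 cannot be replaced by any smaller exponent.
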